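\documentclass{svproc}
\usepackage{amsmath,amssymb,booktabs,url}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}

\title{Exact Communication Ranges for Distributed Multi-Robot Coverage by Local Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how the guarantee of a distributed coverage algorithm depends on its communication range. The swap algorithm of Sadeghi, Asghar and Smith has approximation factor $5$ when robots communicate over $\kappa=4$ Voronoi cell radii, which is double the conventional range $\kappa=2$. We determine its worst-case factor over all geodesic environments for every $\kappa>2$. The factor is $\max\{5,1/(\kappa-2)\}$ for concave sensing functions and $\max\{5,1+\lceil 1/(\kappa-2)\rceil\}$ for sub-additive ones. Hence the factor $5$ holds exactly down to $\kappa=11/5$ and $\kappa=9/4$, respectively. At the conventional range, the guarantee depends on the shape of the environment. If the sensing function is concave and a robot may propose any point of its cell, the factor is at most $5$ in convex Euclidean environments of any dimension. For unions of $n$ convex sets, the worst-case factor is $\Theta(n)$.
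\end{abstract}

\section{Introduction}

In distributed coverage, a team of robots spreads over an environment so that a random event is, on average, cheap to sense from the nearest robot. Each robot is responsible for its Voronoi cell, and it judges a possible move by the effect on its own cell and on the cells of the robots within communication range. A shorter range is cheaper to maintain, but it can hide part of the benefit of a move. In this paper, we determine how much solution quality a swap-based algorithm loses in this way.

Cort\'es \emph{et al.}~\cite{cortes} introduced a distributed form of Lloyd's descent for convex environments. It needs communication between robots with touching cells, and hence a range of two cell radii. We call this the conventional range. The approach was extended to non-convex polygons in~\cite{breitenmoser} and to graphs in~\cite{durham,yun}, where~\cite{yun} also uses the neighbours of neighbours. These works establish convergence, but no approximation factor.

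The closest work to ours is that of Sadeghi, Asghar and Smith~\cite{sas}. They implement single-swap local search in a distributed manner and prove a factor of $5$ for sub-additive sensing functions. Their proof uses a range of four cell radii, so that a robot sees every event that benefits from a new position in its cell. In their simulations, the conventional range performs about as well. We analyze the same algorithm at ranges where the robots do miss such events, so that the final configuration need not be a local optimum of the true cost.

The centralized problem is the $k$-median problem. Arya \emph{et al.}~\cite{arya} proved that single swaps give a factor of $5$ and that this is tight. Our analysis builds on the test swaps of Gupta and Tangwongsan~\cite{gt}. In the convex case, we let the test swaps depend on the distances from an optimal position to its two nearest robots, an idea used in a different form by Cohen-Addad \emph{et al.}~\cite{cghos}. Recent centralized algorithms have factors below $2$~\cite{buhai,byrka}, and a factor of $1+2/e+\epsilon$ is given in~\cite{openai}. A network can run a centralized algorithm after collecting a summary of all the data~\cite{balcan}. In contrast, we consider moves whose benefit is computed from the cells in range only. To our knowledge, no approximation factor was known in this setting for a range below four radii.

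\emph{Contributions:} We make three contributions, summarized in Table~\ref{tab}. First, we find the exact worst-case factor for every range $\kappa>2$ (Sections~\ref{sec:above} and~\ref{sec:examples}). For concave sensing functions, ten percent more than the conventional range is necessary and sufficient for the factor $5$. Second, for these functions we prove that the conventional range already gives the factor $5$ in convex Euclidean environments (Section~\ref{sec:convex}). This requires a weighted system of test moves, which we develop in Section~\ref{sec:tests}. Third, for the same functions we show that the worst-case factor at the conventional range grows linearly with the number of convex pieces of the environment (Sections~\ref{sec:nonconvex} and~\ref{sec:examples}).

\begin{table}
\centering
\caption{Worst-case factors of the algorithm in~\cite{sas} with $m$ robots. The upper bounds for $\kappa=2$ let a robot propose any point of its cell (see Remark~\ref{rem:samples}). The lower bounds use point masses.}
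\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Range & Environment & Sensing function & Factor\\
\midrule
$\kappa>2$ & geodesic & sub-additive & $\max\{5,1+\lceil 1/(\kappa-2)\rceil\}$\\
$\kappa>2$ & geodesic & concave & $\max\{5,1/(\kappa-2)\}$\\
$\kappa=2$ & convex Euclidean & concave & at most $5$\\
$\kappa=2$ & union of $n$ convex sets & concave & $\Theta(n)$\\
$\kappa=2$ & geodesic & concave & $\Theta(m)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Coverage Problem and Communication Model}

We first state the coverage problem, and then describe the algorithm of~\cite{sas} with the range as a parameter.

\subsection{Environment and Sensing Cost}

The environment $(\X,d)$ is a compact geodesic space, i.e., any two points $p,q$ are joined by a path of length $d(p,q)$. Examples are connected polygons with obstacles, and connected graphs whose edges are treated as segments. Events occur according to a probability measure $\phi$, which may be a density or a set of weighted points, called atoms.

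The sensing function $f:\mathbb{R}_+\to\mathbb{R}_+$ is non-decreasing and sub-additive. The cost of a configuration $Q=(q_1,\dots,q_m)$ of $m\ge2$ robots is
\[
\Hc(Q)=\int_\X \min_i f(d(z,q_i))\,d\phi(z).
\]
Non-decreasing concave functions $f:\mathbb{R}_+\to\mathbb{R}_+$, such as $x$ and $\sqrt{x}$, are sub-additive. For $y'\ge y\ge y_0>0$, they also satisfy
\begin{equation}\label{eq:concave}
f(y)\le \frac{f(y_0)}{y_0}\,y,\qquad f(y')-f(y)\le \frac{f(y_0)}{y_0}\,(y'-y).
\end{equation}

Let $V_i$ be the closed Voronoi cell of robot $i$, and let $r_i=\max_{p\in V_i}d(p,q_i)$ be its radius. An event $z$ is served by a closest robot $j(z)$, with ties broken by identifier. We write $A(z)$ for the distance to this robot, and $B(z)$ for the distance to the closest other robot.

\subsection{Distributed Algorithm with Range $\kappa$}

\begin{definition}[Neighbours]
For $\kappa\ge2$, the neighbours of robot $i$ are
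\[
\Nb(i)=\{j\mid d(q_i,q_j)\le\kappa\max\{r_i,r_j\}\}.
\]
\end{definition}
The relation is symmetric, and $i\in\Nb(i)$. The case $\kappa=4$ is Definition~1 of~\cite{sas}. On graphs, we also measure radii in the continuous cells.

A \emph{proposal} is a pair $(i,v)$ with $v\in V_i$. Robot $i$ computes what a new robot at $v$ would save in the cells of $\Nb(i)$, and this number is relayed through the network. A robot $k$, possibly $i$ itself, compares it with the cost of vacating $q_k$. If $k$ accepts, then the robots on a path from $k$ to $i$ shift by one place, so that $v$ replaces $q_k$.

Let $A_k(z)=B(z)$ if $j(z)=k$, and $A_k(z)=A(z)$ otherwise. The change in cost computed by the robots for the move $(i,v,k)$ is
\[
\Delta(i,v,k)=\int_\X\big[f(A'(z))-f(A(z))\big]\,d\phi(z),
\]
where
\[
A'(z)=\begin{cases}\min\{A_k(z),d(z,v)\}&\text{if } j(z)\in\Nb(i),\\ A_k(z)&\text{otherwise.}\end{cases}
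\]
In the notation of~\cite{sas}, this is $\delta_v$ for $k=i$, it is $\rho_v+\ell_v$ for any other $k\in\Nb(i)$, and it is $\rho_v+\ell$ for $k\notin\Nb(i)$. A move is accepted if it saves at least a threshold $\epsilon_0$, and the algorithm runs until no move is accepted. The true change in cost is at most $\Delta$, so the algorithm terminates for every $\epsilon_0>0$. Its output is stable in the following sense.

\begin{definition}[Stable configuration]
A configuration is \emph{stable} with threshold $\epsilon_0\ge0$ if $\Delta(i,v,k)\ge-\epsilon_0$ for all proposals $(i,v)$ and all robots $k$. The \emph{worst-case factor} of a class of instances is the supremum of $\Hc(Q)/\Hc(Q^*)$ over stable configurations $Q$ with $\epsilon_0=0$ and arbitrary configurations $Q^*$ of the same size.
\end{definition}

\begin{remark}
For $\kappa<2$, the network can be disconnected. On $\X=[0,4]$ with $f(x)=x$, place robots at $1$ and $3$ and equal atoms at $1/2$ and $3/2$. The robots cannot communicate, and neither can improve inside its cell, although the optimal cost is zero. We therefore consider only $\kappa\ge2$.
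\end{remark}

\section{From Stable Configurations to Global Bounds}\label{sec:tests}

In this section and the next, we fix a stable configuration $Q$ and any configuration $Q^*$ of $m$ robots. For $o\in Q^*$, let $\pi(o)=j(o)$ be the closest robot of $Q$. For an event $z$, we use the following notation. The position $o\in Q^*$ is a closest one to $z$, chosen by a fixed tie-breaking rule, and
\[
O=d(z,o),\quad i=\pi(o),\quad j=j(z),\quad A=A(z),\quad B=B(z).
\]

\subsection{High-level Idea}

The centralized analysis tests one move to each position of $Q^*$. With a short range, robot $\pi(o)$ may miss events that benefit from $o$. However, the path from a missed event to $o$ must leave the cell of that event. If it leaves early, then the event has a good second robot, and removing its own robot costs little. Moreover, the rest of the path has length at least $\kappa-2$ cell radii, and $Q^*$ pays for this length. These two facts give the bounds for $\kappa>2$.

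For $\kappa=2$, the second fact gives nothing, and we test additional proposals near $o$. To make room for them, we allow robot $\pi(o)$ to be removed in other tests with a fractional weight.

\subsection{Detailed Description}

We begin with the geometry of a path that leaves a cell.

\begin{lemma}\label{lem:exit}
Suppose $j\ne i$. On a shortest path from $z$ to $o$, let $x$ be the first point that belongs to the cell of a robot other than $j$. Let $s=d(z,x)$, $e=d(x,o)$ and $b=d(x,q_j)$. Then $x\in V_j$, $O=s+e$, and
\[
B\le s+b,\qquad B-A\le 2s,\qquad 2B-A\le 3s+b .
\]
If $j\notin\Nb(i)$, then $e>(\kappa-2)b$. In particular, $O>0$ in this case.
\end{lemma}
\begin{proof}
The point $x$ exists because $o\in V_i$. It lies in $V_j$ because $z$ and all points before $x$ do, and $V_j$ is closed. Thus a second robot is at distance $b$ from $x$, which gives $B\le s+b$. The other two inequalities follow from $A\ge b-s$.

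If $j\notin\Nb(i)$, let $r=\max\{r_i,r_j\}\ge b$. Then
$\kappa r<d(q_i,q_j)\le d(q_i,o)+e+b\le 2r+e$.\qed
\end{proof}

\begin{remark}
The robots can compute $\Delta$ for every $\kappa\ge2$. Robots with touching cells are within distance $r_i+r_j$, so they are neighbours and the network is connected. Also, $B(z)$ is attained by a neighbour of $j(z)$, namely the owner of the first other cell on a shortest path from $z$ to a second closest robot.
\end{remark}

Next, we describe the test moves.

\begin{definition}[Plan]
A \emph{plan} for $o\in Q^*$ consists of a number $w_o\in[0,1]$ and finitely many proposals with non-negative weights. The total weight is at most $2-w_o^2$, and the proposal $(\pi(o),o)$ has weight at least $2w_o-w_o^2$. The \emph{standard plan} has $w_o=1$ and the single proposal $(\pi(o),o)$ with weight $1$.
\end{definition}

Suppose a plan is chosen for every position of $Q^*$. The gain of an event $z$ is
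\[
g(z)=\sum\lambda\,\big(f(A)-f(d(z,v))\big)_+ ,
\]
where the sum is over the proposals $(i',v)$ in the plan of $o$ with $j\in\Nb(i')$, and $\lambda$ is the weight of the proposal. Define
\[
G(z)=\begin{cases}
2\,(f(B)-f(A))-g(z)&\text{if } j\ne i,\\
2(1-w_o)(f(B)-f(A))+(f(O)-f(A))_+-g(z)&\text{if } j=i.
\end{cases}
\]
The following result is the only place where the upper bounds use stability. With standard plans, it reduces to the pairing argument of~\cite{gt}.

\begin{lemma}\label{lem:plans}
For any choice of plans, $\int_\X G\,d\phi\ge-2m\epsilon_0$.
\end{lemma}
\begin{proof}
For each robot $k$ and each $o\in Q^*$, let
\[
Y_k=\sum_{o:\pi(o)=k}w_o^2,\qquad \mu_k=(2-Y_k)_+,\qquad y_o=\big(\mu_{\pi(o)}-2(1-w_o)\big)_+ .
\]
Since $\mu_{\pi(o)}\le2-w_o^2$, we have $y_o\le 2w_o-w_o^2\le1$. We claim that
\begin{equation}\label{eq:reserve}
\sum_{o:\pi(o)=k}y_o\le\mu_k .
\end{equation}
This is clear if all terms vanish. Otherwise $Y_k<2$, and each positive term equals $2w_o-Y_k$. Suppose there are $n\geq1$ positive terms, and their values $w_o$ sum to $W$. Then~\eqref{eq:reserve} reads $2W\le2+(n-1)Y_k$. For $n=1$, this holds since $W\le1$. For $n\ge2$, we have $(n-1)Y_k\ge(n-1)W^2/n\ge W^2/2$, and $2W\le2+W^2/2$.

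Now distribute the weight of every proposal among the robots that could accept it. First, reserve weight $y_o$ of $(\pi(o),o)$ for robot $\pi(o)$. Then distribute the remaining weight so that each robot $k$ receives at most $\mu_k$ in total. This is possible by~\eqref{eq:reserve} and because $\sum_k\mu_k\ge\sum_o(2-w_o^2)$. We obtain weighted moves of total weight at most $2m$, so the weighted sum of their values $\Delta$ is at least $-2m\epsilon_0$.

It remains to bound the weighted integrand at an event $z$ by $G(z)$. A move $(i',v,k)$ contributes at most
\[
\mathbf{1}[k=j]\,(f(B)-f(A))-\mathbf{1}[j\in\Nb(i')]\,\big(f(A)-f(d(z,v))\big)_+ .
\]
We discard the gains from plans other than that of $o$. Since $\mu_j\le2$, this proves the bound for $j\ne i$. If $j=i$, then the move $(i,o,i)$ reserved for $o$ contributes at most
\[
f(O)-f(A)=(f(O)-f(A))_+-(f(A)-f(O))_+ .
\]
It has weight $y_o\le1$, and the remaining weight on robot $i$ is at most $\mu_i-y_o\le2(1-w_o)$.\qed
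\end{proof}

Hence, if $f(A)+G(z)\le\alpha f(O)$ for all events, then $\Hc(Q)\le\alpha\Hc(Q^*)+2m\epsilon_0$. The next result handles the events that need no additional proposal.

\begin{lemma}\label{lem:easy}
Suppose $j\ne i$, and the proposal $(i,o)$ has weight at least $1$.
\begin{enumerate}
\item[(a)] If $j\in\Nb(i)$ or $A\le O$, then $f(A)+G(z)\le5f(O)$.
\item[(b)] Otherwise, $f(A)+G(z)\le2f(B)-f(A)$. If $f$ is concave, this is at most $(3s+b)f(O)/O$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), we have $f(A)-g(z)\le f(O)$. By Lemma~\ref{lem:exit} and sub-additivity, $f(B)-f(A)\le f(2O)\le2f(O)$. In case (b), the first bound follows from $g\ge0$. Since $B\ge A>O>0$, Equation~\eqref{eq:concave} gives $f(B)+(f(B)-f(A))\le(2B-A)f(O)/O$, and Lemma~\ref{lem:exit} completes the proof.\qed
\end{proof}

\section{Analysis of the Algorithm}

In this section, we prove the upper bounds in Table~\ref{tab}.

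\subsection{Ranges Above the Conventional Range}\label{sec:above}

\begin{theorem}\label{thm:above}
Let $\kappa>2$. In every geodesic environment, a stable configuration satisfies $\Hc(Q)\le\alpha\Hc(Q^*)+2m\epsilon_0$, where
\[
\alpha=\begin{cases}
\max\{5,\,1/(\kappa-2)\}&\text{if $f$ is concave,}\\
\max\{5,\,1+\lceil1/(\kappa-2)\rceil\}&\text{if $f$ is sub-additive.}
\end{cases}
\]
\end{theorem}
\begin{proof}
We use standard plans. If $j=i$, then $f(A)+G(z)=f(O)$. By Lemma~\ref{lem:easy}, only its case (b) remains. There $j\notin\Nb(i)$, so $b<e/(\kappa-2)$. For concave $f$, the result follows from
\[
3s+b\le\max\{3,1/(\kappa-2)\}\,(s+e).
\]

For sub-additive $f$, let $N=\max\{4,\lceil1/(\kappa-2)\rceil\}$, so that $B\le s+Ne$. If $s\le e$, then $B\le NO$ and $B-A\le O$. If $s>e$, then $B\le\frac{N+1}{2}O\le(N-1)O$ and $B-A\le2O$. In both cases,
$2f(B)-f(A)\le f(B)+f(B-A)\le(N+1)f(O)$.\qed
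\end{proof}

\subsection{Convex Environments}\label{sec:convex}

Now let $\kappa=2$, and let $\X$ be a compact convex set in a Euclidean space. Fix $o\in Q^*$, take it as the origin, and let $i=\pi(o)$. We call a proposal $(j,x)$ \emph{hidden} if
\[
j\notin\Nb(i)\quad\text{and}\quad|x-q_j|\ge5|x| .
\]
The first result shows that one additional proposal reaches all robots with hidden proposals.

\begin{lemma}\label{lem:clique}
If $(j,x)$ and $(k,v)$ are hidden, then $j\in\Nb(k)$.
\end{lemma}
\begin{proof}
We have $|q_i|\le r_i$ and $|q_j|\le|x|+|x-q_j|\le\frac65r_j$, and similarly $|q_k|\le\frac65r_k$. Let $S$ be the sum of the three squared distances between $q_i,q_j,q_k$. Then
\[
S\le3\big(|q_i|^2+|q_j|^2+|q_k|^2\big)\le3r_i^2+\tfrac{108}{25}(r_j^2+r_k^2).
\]
If $j\notin\Nb(k)$, then no two of the three robots are neighbours. Each squared distance then exceeds four times the larger squared radius, so
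\[
S>\big(\tfrac32r_i^2+\tfrac52r_j^2\big)+\big(\tfrac32r_i^2+\tfrac52r_k^2\big)+\big(2r_j^2+2r_k^2\big)=3r_i^2+\tfrac92(r_j^2+r_k^2).
\]
Since $\frac92>\frac{108}{25}$, this is impossible.\qed
\end{proof}

Suppose a hidden proposal $(j,x)$ exists. Then
\begin{equation}\label{eq:hidden}
5|x|\le|x-q_j|\le|x-q_i|\le|q_i|+|x| .
\end{equation}
If $q_i=0$, this forces $x=q_j=0$, contrary to $j\notin\Nb(i)$. Thus we may choose the unit of length so that $|q_i|=1$. Define $\delta\ge0$ and $\gamma$ by
\[
1+\delta=\min_{k\ne i}|q_k|,\qquad\gamma=2\delta-\delta^2 .
\]
The additional proposal will have weight only $1-\gamma$. The following result compensates for this: as $\delta$ grows, the hidden proposals move closer together.

\begin{lemma}\label{lem:close}
We have $\delta\le\frac12$. If $(j,x)$ and $(k,v)$ are hidden and $|v|\le|x|$, then
\[
\max\{|x|,|x-v|\}\le5|x|-\gamma .
\]
\end{lemma}
\begin{proof}
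By~\eqref{eq:hidden}, we have $|x|\le\frac14$ and
\[
1+\delta\le|q_j|\le|x|+|x-q_i|\le1+2|x| .
\]
Thus $\delta\le2|x|\le\frac12$ and $\gamma\le4|x|$, which gives $|x|\le5|x|-\gamma$.

Squaring $|x-q_i|\ge1+\delta-|x|$ yields
$-\langle x,q_i\rangle\ge\delta+\delta^2/2-(1+\delta)|x|$.
Let $c=-\frac{\delta}{2}q_i$ and $u=|x|-\delta/2\ge0$. Then
\[
|x-c|^2=|x|^2+\delta\langle x,q_i\rangle+\delta^2/4\le u^2+2u\delta+u\delta^2 .
\]
On the other hand, $\frac12(5|x|-\gamma)=\frac52u+\frac14\delta+\frac12\delta^2$. The square of this number is at least
\[
\big(\tfrac52u+\tfrac14\delta\big)^2+u\delta^2
=u^2+2u\delta+u\delta^2+\big(\tfrac32u-\tfrac14\delta\big)^2+3u^2 .
\]
Hence $|x-c|\le\frac12(5|x|-\gamma)$. The same argument gives $|v-c|\le\frac12(5|v|-\gamma)$, and the result follows by adding the two bounds.\qed
\end{proof}

\begin{theorem}\label{thm:convex}
Let $\kappa=2$, let $f$ be concave, and let $\X$ be a compact convex subset of a Euclidean space of any dimension. Then every stable configuration satisfies $\Hc(Q)\le5\Hc(Q^*)+2m\epsilon_0$.
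\end{theorem}
\begin{proof}
If $o$ has no hidden proposal, we use the standard plan. Otherwise, by compactness, choose a hidden proposal $(k,v)$ with smallest $|v|$. Set $w_o=\delta$, give $(i,o)$ the weight $1+2\delta(1-\delta)$, and give $(k,v)$ the weight $1-\gamma=(1-\delta)^2$. The total weight is $2-\delta^2$, so this is a plan. We show that $f(A)+G(z)\le5f(O)$ for every event $z$ assigned to $o$.

\emph{Case 1: $j=i$.} Under the standard plan, $f(A)+G(z)=f(O)$. Under the other plan, $B\le O+1+\delta$ and $1\le A+O$ give
\begin{equation}\label{eq:own}
B-A\le2(1+\delta)O+\delta(A-O).
\end{equation}
If $A<O$, then $f(B)-f(A)\le f(2(1+\delta)O)\le2(1+\delta)f(O)$. Therefore,
\[
f(A)+G(z)\le f(O)+4(1-\delta^2)f(O).
\]
If $A\ge O$, then $A>0$. Let $\sigma$ be the right derivative of $f$ at $A$. By concavity, $f(B)-f(A)\le\sigma(B-A)$, $f(A)-f(O)\ge\sigma(A-O)$ and $\sigma O\le f(O)$. Using~\eqref{eq:own}, we have
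\begin{align*}
f(A)+G(z)&\le f(O)+2(1-\delta)\big[f(B)-f(A)-\delta\,(f(A)-f(O))\big]\\
&\le f(O)+4(1-\delta^2)\,\sigma O\le5f(O).
\end{align*}

\emph{Case 2: $j\ne i$.} Let $x,s,e,b$ be as in Lemma~\ref{lem:exit}. Lemma~\ref{lem:easy} gives the bound unless $j\notin\Nb(i)$, $A>O$ and $b>5e$. In this remaining case, $(j,x)$ is hidden, so $|v|\le|x|=e$. By Lemma~\ref{lem:clique}, the proposal $(k,v)$ contributes to $g(z)$.

Let $h=5e-\gamma$. Lemma~\ref{lem:close} gives $h\ge e$ and $|z-v|\le s+h$. In particular, $s+h\ge O>0$. By Equation~\eqref{eq:concave} and Lemma~\ref{lem:exit},
\begin{align*}
f(A)+G(z)&\le\gamma f(A)+(1-\gamma)f(s+h)+2\,(f(B)-f(A))\\
&\le\frac{f(O)}{O}\Big[\gamma(2B-A)+(1-\gamma)\big(s+h+2(B-A)\big)\Big]\\
&\le\frac{f(O)}{O}\Big[5s+\gamma b+(1-\gamma)h\Big].
\end{align*}
Finally,~\eqref{eq:hidden} gives $b\le1+e\le1+h$. Thus the last bracket is at most $5s+\gamma+h=5O$. The theorem now follows from Lemma~\ref{lem:plans}.\qed
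\end{proof}

\subsection{Non-Convex Environments}\label{sec:nonconvex}

With obstacles, many robots can surround a point without being neighbours of each other. We measure this as follows.

\begin{definition}[Branching number]
The branching number $\beta(\X)$ is the supremum of the sizes of sets that, for some $\rho>0$, lie in a closed ball of radius $\rho$ and have pairwise distances greater than $\frac74\rho$.
\end{definition}

If $\X$ has more than one point, then $\beta(\X)\ge2$, as the endpoints of a shortest path show.

\begin{theorem}\label{thm:branch}
Let $\kappa=2$, let $f$ be concave, and let $\beta=\min\{\beta(\X),m\}$. Then every stable configuration satisfies $\Hc(Q)\le21\beta\,\Hc(Q^*)+2\beta m\epsilon_0$.
\end{theorem}
\begin{proof}
We may assume $\beta\ge2$. Let $\theta=1/(12\beta)\le1/24$, fix $o\in Q^*$, and let $i=\pi(o)$. Call robot $k$ a candidate if some $v\in V_k$ satisfies $d(v,o)\le\theta\,d(v,q_k)$. Let $v_k$ be such a point closest to $o$, and let $e_k=d(v_k,o)$. Robot $i$ is a candidate with $v_i=o$. Scan the candidates in non-decreasing order of $e_k$, starting with $i$. Select each candidate that is not a neighbour of a previously selected one.

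We first show that at most $\beta$ robots are selected. Suppose there are at least two. Each has $d(q_k,o)\le(1+\theta)r_k$, so any two satisfy
\[
2\max\{r_k,r_l\}<d(q_k,q_l)\le(1+\theta)(r_k+r_l).
\]
If $r$ is their largest radius, then all their radii are at least $\frac{1-\theta}{1+\theta}r$. They lie in the ball of radius $\rho=(1+\theta)r$ about $o$, and their pairwise distances exceed
$2\frac{1-\theta}{(1+\theta)^2}\rho\ge2(1-3\theta)\rho\ge\frac74\rho$.
This proves the claim.

If only $i$ is selected, use the standard plan. Otherwise, set $w_o=0$ and give weight $2/\beta$ to each selected proposal $(k,v_k)$. In both cases, each selected proposal has weight at least $2/\beta$.

Consider an event assigned to $o$. If $O\le\theta A$, then $j$ is a candidate with $e_j\le O$. It is a neighbour of a selected robot $k$ with $e_k\le e_j$, so $d(z,v_k)\le2O$ and $g(z)\ge\frac2\beta(f(A)-2f(O))$. If $O>\theta A$, then $f(A)\le12\beta f(O)$. In either case,
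\begin{equation}\label{eq:gain}
g(z)\ge\tfrac2\beta f(A)-24f(O).
\end{equation}

Next, we bound $G+g$. It is at most $4f(O)$ if $j\ne i$, and at most $f(O)$ if $j=i$ and the plan is standard. In the remaining case, $j=i$ and some $k\ne i$ is selected. With $a=d(o,q_i)\le A+O$, we have $d(v_k,q_k)\le a+e_k$. Hence $e_k\le\theta(a+e_k)$, which gives $e_k\le\frac32\theta a$. Therefore,
\[
B\le O+a+2e_k\le(1+3\theta)A+3O .
\]
By concavity and sub-additivity, $f(B)-f(A)\le3\theta f(A)+3f(O)$. Thus $G+g\le6\theta f(A)+7f(O)$ in all cases. Together with~\eqref{eq:gain}, this gives $G\le31f(O)-\frac{3}{2\beta}f(A)$, and Lemma~\ref{lem:plans} completes the proof.\qed
\end{proof}

\begin{corollary}\label{cor:pieces}
Let $\X$ be a connected union of $n$ compact convex sets in a Euclidean space, with the shortest path metric. For $\kappa=2$ and concave $f$, the worst-case factor is at most $42n$.
\end{corollary}
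\begin{proof}
A ball of radius $\rho$ in $\X$ lies in a Euclidean ball of radius $\rho$. The squared Euclidean distances between three of its points therefore sum to at most $9\rho^2<3(\frac74\rho)^2$. Within one convex set, the two metrics agree. Hence each convex set contains at most two points of a set counted by $\beta(\X)$, and $\beta(\X)\le2n$.\qed
\end{proof}

\begin{remark}[Sampled environments]\label{rem:samples}
In~\cite{sas}, positions are restricted to a finite set of samples with dispersion $\zeta$. The proof of Theorem~\ref{thm:above} tests only positions of $Q^*$, so it applies to the sampled problem without change. Theorems~\ref{thm:convex} and~\ref{thm:branch} test other points as well. For these, let each robot propose the nearest sample to every point of its cell, even if that sample lies just outside the cell. By sub-additivity, this rounding increases $\Delta$ by at most $f(\zeta)$. Both theorems then hold with $\epsilon_0+f(\zeta)$ in place of $\epsilon_0$.
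\end{remark}

\section{Examples of Poor Stable Configurations}\label{sec:examples}

In this section, we give three constructions that prove the lower bounds in Table~\ref{tab}. We take $\epsilon_0=0$, so the weights need not be normalized. Since $\Delta$ is at least the true change in cost, a move with $v=q_k$ needs no checking.

\subsection{Parallel Edges}

The first construction is a variant of the tight example in~\cite{arya}, in which robots may stand anywhere. A \emph{pair edge} of weight $W$ is an edge of length $4$ with a robot at its midpoint and two atoms of weight $W$, each at distance $1$ from the robot. A \emph{tail} is a path consisting of an empty edge of length $2$, by which it is attached, followed by pair edges.

\begin{lemma}\label{lem:five}
For $f(x)=x$ and every $\kappa\ge2$, the worst-case factor on graphs is at least $5$.
\end{lemma}
\begin{proof}
Join two vertices by $M\ge3$ pair edges of weight $1$. To one vertex, attach a tail of $M-2$ pair edges of weight $4$. Every atom has $A=1$ and $B\ge3$. A point $v$ improves at most one atom, by at most its weight, and only if $v$ is interior to the edge of that atom.

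Suppose $v$ replaces robot $k$. If $v$ is interior to the edge of $k$, then the two service distances on that edge still sum to at least $2$. Otherwise, neither distance decreases and one grows by at least $2$. This pays for the gain, unless $k$ is on an edge of weight $1$ and $v$ is on an edge of weight $4$. In that case, both distances grow by $2$, which pays for the gain of at most $4$.

Hence the configuration is stable, and its cost is $2M+8(M-2)$. Placing robots at the two vertices and at all atoms of the tail costs $2M$. The ratio tends to $5$ as $M\to\infty$.\qed
\end{proof}

\subsection{A Tree with Short Arms}

A \emph{comb} consists of a hub and $M$ arms of length $\eta$, each divided into $T$ equal parts. At each of the $MT+1$ division points, including the hub and the arm ends, we attach a leg of length $\ell$ with a robot at its tip. The robots attached at the arm ends are the \emph{end robots}. Each arm end carries an \emph{end atom} of weight $1$. All cells have radius $\ell+\eta/(2T)$. We choose the parameters so that
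\begin{equation}\label{eq:comb}
\kappa\big(\ell+\eta/(2T)\big)<2\ell+\eta .
\end{equation}
Then the neighbours of an end robot are attached to its own arm and do not include the hub robot. Thus each point lies in cells whose owners, together, are neighbours of at most one end robot.

\begin{lemma}\label{lem:comb}
Let $f(x)=x$. For $\kappa>2$, the worst-case factor on trees is at least $1/(\kappa-2)$. For $\kappa=2$, it is at least $M$ with $2M+1$ robots, both on trees and in polygons that are unions of $2M+1$ rectangles.
\end{lemma}
\begin{proof}
Take $\ell=1$, and add an atom of weight $1$ at every robot. Consider a move $(i,v,k)$, and let $t=\min\{1,d(v,q_k)\}$. The cost of the atom at $q_k$ rises by at least $t$. Every end atom is at distance at least $1$ from $q_k$, so it gains at most $t$. By~\eqref{eq:comb}, at most one such gain is counted. Hence $\Delta\ge0$.

The cost is $M$, while moving the hub robot to the hub gives cost at most $1+M\eta$. For $\kappa>2$, take any $\eta>\kappa-2$ and choose $T$ large enough for~\eqref{eq:comb}. Then let $M\to\infty$ and $\eta\to\kappa-2$. For $\kappa=2$, Equation~\eqref{eq:comb} holds with $T=2$ and every $\eta>0$, and we let $\eta\to0$.

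For the polygon, draw the arms as straight segments in one half-plane, and continue each by its end leg. Draw each middle leg inside the sector following its arm, and draw the hub leg in the opposite half-plane. Replace these $2M+1$ segments by thin rectangles. As the width tends to zero, distances converge uniformly to those of the tree. Since~\eqref{eq:comb} is strict, each robot is still a neighbour of at most one end robot for small widths. The robots remain more than $1$ apart, and the end atoms keep their robots at distance $1$. The same argument therefore applies.\qed
\end{proof}

A second leg at the hub gives the same bound for an even number of robots.

\begin{remark}[Larger moves]
On the tree, relocating many robots at once does not help, as long as a new position is credited only in the cells of the neighbours of its owner. Let $Q'$ be any new configuration, and let $t_k=\min\{1,d(q_k,Q')\}$. The open unit balls about the old positions are disjoint, so we can label $Q'$ with $d(q_k,q_k')=t_k$ whenever $t_k<1$. The atom at $q_k$ loses at least $t_k$, and the position $q_k'$ is credited with at most $t_k$. Thus no configuration appears better than $Q$.
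\end{remark}

\subsection{A Step Sensing Function}

\begin{lemma}\label{lem:step}
Let $\kappa>2$ and $N=\lceil1/(\kappa-2)\rceil\ge5$. For the sub-additive function $f(x)=\lceil x\rceil$, the worst-case factor on graphs is at least $N+1$.
\end{lemma}
\begin{proof}
Let $\ell=N-1$ and $\eta=1$. Since $(\kappa-2)\ell<1$, Equation~\eqref{eq:comb} holds for large $T$. Take $N$ copies of the comb with $M>N$ arms, and identify the tips of corresponding end legs. There are now $M$ end robots, each serving $N$ end atoms at cost $\ell$. Put an atom of weight $N$ at each of the other robots. At the position of one hub robot, attach a tail of $M-N$ pair edges of weight $N$.

No radius exceeds $\ell+1/(2T)$, and each robot is still a neighbour of at most one end robot. The closed balls of radius $\ell$ about the atoms of an end robot meet only at that robot. Hence a proposal outside the tail is credited with a gain from at most one atom, and this gain is at most $N-1$. A proposal in the tail improves no end atom and gains at most $N$.

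Suppose $v\ne q_k$ replaces robot $k$. There are three cases.
\begin{enumerate}
\item If $k$ stands on an atom of weight $N$, then this atom loses at least $N$.
\item If $k$ is on a pair edge, then we argue as in Lemma~\ref{lem:five}. For $v$ interior to that edge, the cost does not decrease. For other $v$, its atoms lose at least $2N$.
\item If $k$ is an end robot, then its atoms have $B>\ell$. At least $N-1$ of them are farther than $\ell$ from $v$, and each of these loses at least $1$. If $v$ is in the tail, then all $N$ do.
\end{enumerate}
Thus the configuration is stable. Its cost is $MN(N-1)+2N(M-N)$. Move the $M$ end robots and the $M-N$ robots on pair edges to the $N$ hubs and the $2(M-N)$ atoms of the pair edges. The cost becomes $MN$, and the ratio tends to $N+1$ as $M\to\infty$.\qed
\end{proof}

\subsection{Matching Bounds}

\begin{theorem}
For every $\kappa>2$, the worst-case factor over geodesic environments is $\max\{5,1/(\kappa-2)\}$ for the class of concave sensing functions, and $\max\{5,1+\lceil1/(\kappa-2)\rceil\}$ for the class of sub-additive ones. These equal $5$ if and only if $\kappa\ge11/5$ and $\kappa\ge9/4$, respectively. For $\kappa=2$ and concave sensing functions, the worst-case factor is $\Theta(m)$ over geodesic environments with $m$ robots, and $\Theta(n)$ over connected unions of $n$ convex Euclidean sets.
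\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:above}, Theorem~\ref{thm:branch} and Corollary~\ref{cor:pieces}. The lower bounds are Lemmas~\ref{lem:five}, \ref{lem:comb} and~\ref{lem:step}.\qed
\end{proof}

\begin{remark}[Range and adjacency]
Theorem~\ref{thm:convex} fails if $\Nb(i)$ contains only the robots reachable in a fixed number $p$ of steps between touching cells. Let $f(x)=x$ and $\eta\le1$. In $[0,1]\times[0,(m-1)\eta]$, place the robots on the left side at spacing $\eta$, each on an atom of weight $(2p+1)/\eta$. Opposite each robot, put a unit atom on the right side. A move $(i,v,k)$ is credited with at most $(2p+1)\min\{1,|v-q_k|\}$, and the atom at $q_k$ loses at least this much. The configuration is stable with cost $m$, but moving one robot to the right side gives cost at most $2p+1+m^2\eta$. As $\eta\to0$, this gives a factor of at least $m/(2p+1)$.
\end{remark}

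\section{Conclusion}

This paper studied the effect of the communication range on distributed coverage by local swaps. Above the conventional range, we determined the worst-case factor exactly for concave and for sub-additive sensing functions. At the conventional range and for concave sensing functions, the factor $5$ holds in convex Euclidean environments, while the worst case for non-convex environments grows linearly with the number of convex pieces. We have not shown that $5$ is tight in the convex case, and our bounds at the conventional range do not cover sub-additive functions that are not concave.

\end{document}
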